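\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tlo}{\underline{t}}
\newcommand{\thi}{\overline{t}}

\begin{document}

\title{\textbf{A Short Proof of the Two-Threshold Theorem}\\
\textbf{for Signaling with a Resource Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Sam (2024) characterize the monotone D1 equilibrium of a market in
which a sender divides limited resources between a cognitive and a
non-cognitive signal. We give a short, self-contained proof of their theorem
under their assumptions (additive payoffs, single crossing, strictly concave
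surplus). Uniqueness comes from comparing two equilibria where their payoffs
differ most, and existence from a supremum of incentive compatible payoffs.
Neither step differentiates a strategy or solves a differential equation.
The equilibrium exists when the indifference equation for the high threshold
has a solution, as their theorem supposes, and for every amount of resources
when the type distribution has no atoms. In these cases it is unique among
all pure-strategy D1 equilibria, up to the choice of one indifferent type.
\end{abstract}

\section{Introduction}

A worker who spends more time on academic study has less left for practical
training. Han and Sam (2024) model this trade-off with two signals and one
resource constraint. Payoffs are additive in the signals, and ability
matters only for the cognitive one. Their main result (Theorem 5) is that a
unique equilibrium has beliefs that are both ``reasonable'' and consistent
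with Criterion D1, and that two thresholds describe it. Low types separate
and leave some resources unused. Middle types separate and use everything.
High types pool and put everything into the cognitive signal.

Their proof establishes monotonicity, continuity and differentiability in
turn, solves two differential equations, locates the pool by a case
analysis, and then checks deviations region by region. We replace these
steps by three short arguments. All three use one object: for each level of
the cognitive signal, the set of types willing to choose it at the lowest
wage.

First, Bayes' rule and Criterion D1 both say that the belief lies in this
set. A single chain of inequalities then determines the non-cognitive signal
and excludes pooling below the resource limit. Second, if two equilibria
gave different payoffs, the type with the largest gap could close it by a
deviation. This needs no regularity of either strategy. Third, the
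separating schedule is the best incentive compatible allocation on which
receivers never lose money. Letting the top types pool turns it into an
equilibrium, and one inequality covers all deviations other than joining the
pool.

The resulting Theorem \ref{main} contains the theorem of Han and Sam,
including its off-path beliefs. It shows that reasonable beliefs need not be
assumed. For a type distribution without atoms, it also covers every amount
of resources at once. Two qualifications apply to the original as well.
Uniqueness leaves open the choice of the indifferent threshold type. And if
the distribution has atoms and the threshold equation has no solution, a
pure-strategy D1 equilibrium may fail to exist; we give an example.

\subsection*{Related Work}

Criterion D1 is due to Banks and Sobel (1987) and Cho and Kreps (1987). Cho
and Sobel (1990) show, for finitely many types, that it selects a unique
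outcome in which only the highest types can pool. Breaking a pool by a
slightly higher signal is their argument, and Lemma \ref{sort}(b) is a
version of it. Ramey (1996) extends their results to an interval of types
with several signals. With a continuum of types, the usual route to the
separating schedule is the differential equation of Riley (1979) and Mailath
(1987); Frankel and Kartik (2026) is a recent instance. Cutting such a
schedule at an indifferent type, with a pool above it, appears in Kartik
(2009) and Han, Sam and Shin (2024).

Our tools also have precedents. The best allocation without losses is the
Pareto-dominant separating allocation of Riley (1979) and Engers (1987), and
corresponds to the Rothschild--Stiglitz--Wilson allocation of Maskin and
Tirole (1992). The lowest acceptable wage is the conjugate of the utility
function in the sense of N\"{o}ldeke and Samuelson (2018), and Azevedo and
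Gottlieb (2017) price untraded contracts in a similar way. Proving
uniqueness at the maximum of a difference, and existence by a supremum, is
the pattern of the comparison principle and Perron's method for viscosity
solutions (Crandall, Ishii and Lions (1992)). Our contribution is to apply
this pattern directly to D1 equilibria, pool included. We are not aware of
an earlier such argument, or of another proof of the theorem of Han and Sam.
No result from these papers is used in our proofs.

\section{The Model}

The model is that of Han and Sam (2024). A sender's type $t$ has a
distribution $G$ with full support on $T=[\tlo,\thi]$, where $\tlo<\thi$.
Given resources $M>0$, she chooses a cognitive signal $x$ and a
non-cognitive signal $y$ from
\[
\mathcal{C}=\{(x,y)\in\mathbb{R}_+^2:x+y\le M\}.
\]
At wage $w$ her payoff is $w-h(y)-c(x,t)$. Competing receivers value her at
$\alpha y+f(x,t)$, where $\alpha\ge0$.

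\begin{description}
\item[Assumption 1] The functions $c$ and $f$ are differentiable. The cost
$c$ rises strictly with $x$ and falls strictly with $t$. The output $f$
rises weakly with $x$ and strictly with $t$.

\item[Assumption 2] If $x<x'$, then $c(x',t)-c(x,t)$ is strictly decreasing
in $t$.

\item[Assumption 3] The function $f-c$ is strictly concave in $x$, and $h$
is differentiable and strictly convex.

\item[Assumption 4] The maximizer $m_2^\circ$ of $\alpha y-h(y)$ over
$y\ge0$ exists and lies in $(0,M)$.\footnote{Our proofs do not use the
inequality $m_2^\circ<M$.}
\end{description}

\begin{definition}
An \emph{equilibrium} consists of a strategy $(m_1,m_2):T\to\mathcal{C}$, a
belief $\mu:\mathcal{C}\to\Delta(T)$ and the wage
$w(x,y)=\alpha y+\mathbb{E}_{\mu(x,y)}f(x,\cdot)$, such that:
\begin{enumerate}
\item Each type's choice maximizes $w(x,y)-h(y)-c(x,t)$ over $\mathcal{C}$.
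We write $U(t)$ for the maximum.
\item If the set of types choosing $(x,y)$ has positive probability,
$\mu(x,y)$ is $G$ conditioned on that set. If the set is nonempty and has
probability zero, its closure is the support of $\mu(x,y)$.
\end{enumerate}
\end{definition}

Given $x$, the unique feasible maximizer of $\alpha y-h(y)$ is
$y^\circ(x)=\min\{m_2^\circ,M-x\}$. Define
\[
k(x)=\alpha y^\circ(x)-h(y^\circ(x)),\qquad F(x,t)=k(x)+f(x,t),\qquad S=F-c.
\]
We call $w-h(y)$ the \emph{net wage}. Thus $F(x,t)$ is the highest net wage
at $x$ of a sender believed to be of type $t$, and $S$ is the surplus. Since
$h'(m_2^\circ)=\alpha$, the function $k$ has the non-increasing derivative
$h'(y^\circ(x))-\alpha$. Hence $S$ is strictly concave in $x$. Also, $F$ is
continuous, and strictly increasing in $t$. We write $\delta_t$ for the
point mass at $t$.

The results of Section \ref{sec:mono} are proved as they appear. Those of
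Section \ref{sec:unique} are proved in the appendix.

\section{Monotone equilibrium}\label{sec:mono}

This section shows that Criterion D1 alone makes an equilibrium monotone.

\begin{definition}
An equilibrium is \emph{monotone} if $m_1$ and $m_1+m_2$ are non-decreasing
and $m_2$ is non-increasing. A belief is \emph{reasonable} if
$\mu(x,y)=\mu(x,y')$ whenever $x+y<M$ and $x+y'<M$.
\end{definition}

\begin{definition}
At a pair $(x,y)$ that no type chooses, type $t$ is \emph{dominated} if
there is a type $t'$ such that, for every wage $w$,
\[
w-h(y)-c(x,t)\ge U(t)\ \Longrightarrow\ w-h(y)-c(x,t')>U(t').
\]
In a \emph{D1 equilibrium}, the support of the belief at such a pair
contains only undominated types, provided that there are
any.\footnote{Definition 4 of Han and Sam introduces $w$ before $t'$. We give
it the standard reading, with the implication holding for all $w$; a single
large $w$ would exclude every type. Confining wages to $\mathbb{R}_+$, as
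they do, changes nothing, because each type's reservation wage at a pair is
at least the equilibrium wage there.}
\end{definition}

For a continuous function $U:T\to\mathbb{R}$ and $x\in[0,M]$, let
\[
P_U(x)=\min_{t\in T}\,[U(t)+c(x,t)],\qquad
A_U(x)=\argmin_{t\in T}\,[U(t)+c(x,t)].
\]
So $P_U(x)$ is the lowest net wage that attracts some type to $x$, and
$A_U(x)$ is the set of types it attracts. The function $P_U$ is continuous,
and $A_U(x)$ is nonempty and compact.

An \emph{allocation} is a pair of functions $\xi:T\to[0,M]$ and
$U:T\to\mathbb{R}$. It is \emph{incentive compatible} if
\begin{equation}\label{ic}
U(t)+c(\xi(t),t)\le U(s)+c(\xi(t),s)\qquad\text{for all }s,t\in T.
\end{equation}
In that case $|U(t)-U(s)|\le\max_x|c(x,t)-c(x,s)|$, so $U$ is continuous,
and \eqref{ic} says that $t\in A_U(\xi(t))$ for all $t$.

In any equilibrium, $(m_1,U)$ is incentive compatible. A type is dominated
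at $(x,y)$ exactly when its reservation wage $h(y)+U(t)+c(x,t)$ is not the
lowest one. Criterion D1 therefore says that
\begin{equation}\label{d1}
\supp\mu(x,y)\subseteq A_U(x)
\end{equation}
at every unused pair. The following condition says that no signal below $M$
is a profitable deviation when receivers hold the worst belief allowed by
\eqref{d1}:
\begin{equation}\label{nd}
F(x,\min A_U(x))\le P_U(x)\qquad\text{for all }x<M.
\end{equation}

\begin{lemma}\label{sort}
Let $U$ be continuous. In parts (b) and (c), suppose that $U$ satisfies
\eqref{nd}.
\begin{enumerate}
\item[(a)] If $x<x'$, $t\in A_U(x)$ and $t'\in A_U(x')$, then $t\le t'$. In
particular, $\xi$ is non-decreasing if $(\xi,U)$ is incentive compatible.
\item[(b)] If $x<M$ and $t\le\max A_U(x)$, then $F(x,t)\le P_U(x)$, and
hence $S(x,t)\le U(t)$.
\item[(c)] For each $t$, at most one $x\in[0,M]$ satisfies both
$t\in A_U(x)$ and $U(t)\le S(x,t)$.
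\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding the two inequalities that express minimality gives
$c(x',t')-c(x,t')\le c(x',t)-c(x,t)$. By Assumption 2, $t\le t'$.

(b) For $x<x'<M$, part (a) gives $t\le\min A_U(x')$, so
$F(x',t)\le P_U(x')$ by \eqref{nd}. Let $x'$ decrease to $x$.

(c) Suppose there are two, with midpoint $x''<M$. Then $A_U(x'')=\{t\}$ by
(a), and $S(x'',t)>U(t)$ by strict concavity. This contradicts (b).
\end{proof}

\begin{theorem}\label{mono}
Under Assumptions 1--4, every D1 equilibrium has the following properties.
\begin{enumerate}
\item[(a)] The inclusion \eqref{d1} holds on all of $\mathcal{C}$, and $U$
satisfies \eqref{nd}.
\item[(b)] $m_2(t)=y^\circ(m_1(t))$ for all $t$, and the equilibrium is
monotone.
\item[(c)] If $m_1(t)<M$, then no other type chooses $m_1(t)$, and
$U(t)=S(m_1(t),t)$.
\item[(d)] If more than one type chooses $(M,0)$, these types form an
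interval containing $\thi$, and $\mu(M,0)$ is $G$ conditioned on it.
Otherwise $\mu(M,0)=\delta_{\thi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The types choosing $(x,y)$ lie in the closed set $A_U(x)$, so \eqref{d1}
holds at used pairs too. Optimality says that the net wage at $(x,y)$ is at
most $P_U(x)$, with equality if the pair is used. At $(x,y^\circ(x))$ the
net wage is at least $F(x,\min A_U(x))$. This proves (a).

Let $(x,y)$ be a used pair with $x<M$. By \eqref{d1} and Lemma
\ref{sort}(b),
\[
P_U(x)=\alpha y-h(y)+\mathbb{E}_{\mu(x,y)}f(x,\cdot)
\le F(x,\max A_U(x))\le P_U(x).
\]
Equality forces $y=y^\circ(x)$ and makes $\mu(x,y)$ a point mass. At $x=M$,
feasibility gives $y=0=y^\circ(M)$. Since $m_1$ is non-decreasing by Lemma
\ref{sort}(a), part (b) follows from the formula for $y^\circ$.

The types choosing a given $x<M$ form an interval. If it had more than one
point, Bayes' rule and full support would give a belief that is not a point
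mass. This proves (c). The first claim in (d) follows from monotonicity and
full support. If at most one type chooses $M$, every $t<\thi$ chooses less,
so $A_U(M)=\{\thi\}$ by Lemma \ref{sort}(a).
\end{proof}

\section{Unique Monotone D1 Equilibrium}\label{sec:unique}

Assumptions 1--4 are maintained throughout this section.

\subsection{Description of the Equilibrium}

Theorem \ref{mono} already accounts for the two thresholds. The low
threshold $t_\ell$ is where $m_1$ reaches $M-m_2^\circ$, so that the
constraint starts to bind. The high threshold $t_h$ is where $m_1$ reaches
$M$, the only level at which types can pool. It remains to find the
separating schedule and the start of the pool.

\subsection{Characterization of the Equilibrium}

\subsubsection{The separating part}

Call an allocation $(\xi,V)$ \emph{safe} if it is incentive compatible and
$V(t)\le S(\xi(t),t)$ for all $t$. The inequality says that no type is paid
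more than she is worth. This notion does not involve $G$.

\begin{proposition}\label{schedule}
There is a unique safe allocation $(m_1^*,U^*)$ such that $U^*\ge V$ for
every safe allocation $(\xi,V)$. It has the following properties.
\begin{enumerate}
\item[(a)] $U^*$ satisfies \eqref{nd}.
\item[(b)] $m_1^*$ is continuous and non-decreasing, and $m_1^*(\tlo)$
maximizes $S(\cdot,\tlo)$ on $[0,M]$.
\item[(c)] On $\{t:m_1^*(t)<M\}$, we have $U^*(t)=S(m_1^*(t),t)$, and
$m_1^*$ is strictly increasing. Let $\theta$ denote its inverse there.
\item[(d)] At every $x$ in the interior of its domain with
$f_t(x,\theta(x))>0$, the function $\theta$ is differentiable and
\begin{equation}\label{ode}
\theta'(x)=\frac{c_x(x,\theta(x))-f_x(x,\theta(x))+\alpha-h'(y^\circ(x))}
{f_t(x,\theta(x))}.
\end{equation}
\end{enumerate}
\end{proposition}

Part (d) plays no role in existence or uniqueness. It serves to identify
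$m_1^*$ with the schedule of Han and Sam.

\subsubsection{The pooling part}

Define
\[
W(t)=\mathbb{E}[F(M,z)\mid z\ge t],\qquad R(t)=U^*(t)+c(M,t),\qquad D=W-R,
\]
where $z$ has distribution $G$ and $W(\thi)=F(M,\thi)$. Here $W(t)$ is the
net wage of the pool $[t,\thi]$, and $R(t)$ is the net wage that type $t$
requires in order to join a pool at $(M,0)$.

\begin{lemma}\label{cross}
The function $R$ is non-increasing. The function $D$ is strictly increasing,
and it is continuous if $G$ has no atoms. If $m_1^*(t)=M$, then $D(t)\ge0$,
with strict inequality when $t<\thi$.
\end{lemma}

\begin{description}
\item[Condition B] One of the following holds, and $t_h$ is defined
accordingly:
\begin{enumerate}
\item[(i)] $D(t_h)=0$ for some $t_h\in T$;
\item[(ii)] $D(\thi)<0$, in which case $t_h=\thi$;
\item[(iii)] $D(\tlo)>0$, in which case $t_h=\tlo$.
\end{enumerate}
\end{description}

By Lemma \ref{cross}, these cases are exclusive and $t_h$ is unique. By the
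intermediate value theorem, Condition B holds for every $M$ if $G$ has no
atoms. The pool will be $Z=\{t:D(t)\ge0\}$, which is empty in case (ii) and
equals $[t_h,\thi]$ otherwise. Lemma \ref{cross} shows that $m_1^*<M$
outside $Z$. In case (i) with $t_h<\thi$, it also gives $m_1^*(t_h)<M$, and
$D(t_h)=0$ is the indifference equation
\begin{equation}\label{indiff}
S(m_1^*(t_h),t_h)=\mathbb{E}[f(M,z)\mid z\ge t_h]-h(0)-c(M,t_h).
\end{equation}

Uniqueness rests on the next proposition. Its proof uses only Section
\ref{sec:mono}, and it does not require Condition B.

\begin{proposition}\label{compare}
Any two D1 equilibria give every type the same utility.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions 1--4 and Condition B hold; the latter is automatic if $G$
has no atoms. The following strategy and belief form a monotone D1
equilibrium with a reasonable belief.
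\begin{enumerate}
\item Each type $t\notin Z$ chooses $\tilde m_1(t)=m_1^*(t)$ and
$\tilde m_2(t)=\min\{m_2^\circ,M-m_1^*(t)\}$. Each type $t\in Z$ chooses
$(\tilde m_1(t),\tilde m_2(t))=(M,0)$.
\item At $(x,y)\in\mathcal{C}$ with $x<M$, the belief is $\delta_{\tau(x)}$,
where
\[
\tau(x)=\begin{cases}
\tlo & \text{if } x<m_1^*(\tlo),\\
\theta(x) & \text{if } m_1^*(\tlo)\le x<m_1^*(t_h),\\
t_h & \text{if } m_1^*(t_h)\le x<M.
\end{cases}
\]
At $(M,0)$, the belief is $G$ conditioned on $[t_h,\thi]$, or
$\delta_{\thi}$ if $t_h=\thi$.
\end{enumerate}
Every D1 equilibrium has this belief and this strategy, except that, when
$D(t_h)=0$, the single type $t_h$ may instead choose
$(m_1^*(t_h),y^\circ(m_1^*(t_h)))$.
\end{theorem}

Let $t_\ell$ be the lowest type with $\tilde m_1(t)\ge M-m_2^\circ$; if there
is none, the constraint never binds. When $\tlo<t_\ell<t_h<\thi$, the
strategy reads
\[
(\tilde m_1(t),\tilde m_2(t))=\begin{cases}
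(m_1^*(t),\,m_2^\circ) & \text{on } [\tlo,t_\ell),
   \text{ where the constraint is slack},\\
(m_1^*(t),\,M-m_1^*(t)) & \text{on } [t_\ell,t_h),\\
(M,0) & \text{on } [t_h,\thi].
\end{cases}
\]
Both signals jump at $t_h$ and are continuous elsewhere.

This is Theorem 5 of Han and Sam. They define the inverse of $m_1^*$ as the
solution of \eqref{ode} that starts from the lowest type's efficient signal,
taking $f_t>0$ and imposing a Lipschitz condition to make that solution
unique. By Proposition \ref{schedule}, our $\theta$ is such a solution, so
the two schedules agree. They define $t_h$ as a solution of \eqref{indiff},
written with $h(0)=0$. Their hypothesis therefore places us in case (i) of
Condition B, whether or not $G$ has atoms. Their seven clauses on beliefs
are contained in item 2.\footnote{Outside their Theorem 5, Han and Sam also
assert that the belief and the cognitive signal have a kink at the low
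threshold. Their two differential equations in fact agree at
$x=M-m_2^\circ$, because $h'(m_2^\circ)=\alpha$, and Proposition
\ref{schedule}(d) shows that $\theta$ is differentiable there when $f_t>0$.
The kink is in the non-cognitive signal and in the sum of the signals.}

Condition B cannot simply be dropped. Let $T=[1,2]$, $M=\alpha=1$,
$h(y)=y^2$, $f(x,t)=10t$ and $c(x,t)=(1+x)^2/t$. Let $G$ put half of its
mass on $t=1$ and spread the rest uniformly. Assumptions 1--4 hold. Type $1$
can secure $\max_xS(x,1)=9.25$ by choosing $(0,1/2)$. If she chose $(1,0)$ in
a D1 equilibrium, so would all types, and she would get only $8.5$. If she
chose anything else, she would get at most $9.25$ by Theorem \ref{mono}(c),
while $(1,0)$ would give her at least $15-4=11$ by Theorem \ref{mono}(d). So
no pure-strategy D1 equilibrium exists.

\section{Conclusion}

In this model, Criterion D1 reduces the choice of two signals to the choice
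of one signal with a cap. The low threshold comes from the formula for
$y^\circ$, and the high threshold is where the increasing function $D$
crosses zero. The reduction depends on additive payoffs and on the cost of
the non-cognitive signal being the same for all types. Given that structure,
existence and uniqueness follow from single crossing, concavity and
compactness, and the differential equation comes afterwards as a
consequence.

\appendix

\section*{Proof of Proposition \ref{schedule}}

\begin{proof}
Let $x_0$ be the unique maximizer of $S(\cdot,\tlo)$ on $[0,M]$. Giving
every type the signal $x_0$ and the utility $F(x_0,\tlo)-c(x_0,t)$ is safe.
Hence
\[
U^*(t)=\sup\{V(t):(\xi,V)\text{ is safe}\}
\]
is well defined, is bounded above by $\max S$, and satisfies
$U^*(\tlo)\ge S(x_0,\tlo)$. Fix $t$. Choose safe allocations $(\xi_n,V_n)$
such that $V_n(t)\to U^*(t)$ and $\xi_n(t)$ converges, and call the limit
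$m_1^*(t)$. For all $s$,
\[
V_n(t)+c(\xi_n(t),t)\le U^*(s)+c(\xi_n(t),s),\qquad V_n(t)\le S(\xi_n(t),t).
\]
Taking limits shows that $(m_1^*,U^*)$ is safe. In particular, $U^*$ is
continuous. Write $P=P_{U^*}$ and $A=A_{U^*}$.

(a) Suppose that \eqref{nd} fails at $x$, and let
\[
p=\min_{s\in T}\,\max\{U^*(s)+c(x,s),\,F(x,s)\}.
\]
The first entry exceeds $P(x)$ outside $A(x)$, and the second exceeds it on
$A(x)$. So $p>P(x)$. Offer the signal $x$ at net wage $p$, and move to it
every type $s$ with $p-c(x,s)>U^*(s)$. The new allocation is incentive
compatible, since each type takes a best option from an enlarged menu. Each
type that moves has $F(x,s)\ge p$ by the definition of $p$, so the
allocation is safe. But it gives the types in $A(x)$ more than $U^*$, a
contradiction.

(b) By Lemma \ref{sort}(c), the graph of $m_1^*$ is the compact set
$\{(t,x):t\in A(x),\ U^*(t)\le S(x,t)\}$. So $m_1^*$ is unique and
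continuous. It is non-decreasing by Lemma \ref{sort}(a). Finally,
$S(x_0,\tlo)\le U^*(\tlo)\le S(m_1^*(\tlo),\tlo)$ gives $m_1^*(\tlo)=x_0$.

(c) If $x=m_1^*(t)<M$, safety and Lemma \ref{sort}(b) give
\[
P(x)=U^*(t)+c(x,t)\le F(x,t)\le F(x,\max A(x))\le P(x).
\]
Thus $U^*(t)=S(x,t)$, and $t=\max A(x)$ is determined by $x$.

(d) Put $t=\theta(x)$, $x'=x+\Delta x$ and $t'=\theta(x')=t+\Delta t$. By (b)
and (c), $\theta$ is continuous, so $\Delta t\to0$ as $\Delta x\to0$.
Incentive compatibility and (c) give
\[
c(x',t')-c(x,t')\le F(x',t')-F(x,t)\le c(x',t)-c(x,t).
\]
Expanding at $(x,t)$ yields
$S_x\Delta x+f_t\Delta t=o(|\Delta x|+|\Delta t|)$. Since $f_t>0$, it
follows that $\Delta t=O(|\Delta x|)$, and then that
$\Delta t/\Delta x\to-S_x/f_t$. This is \eqref{ode}.
\end{proof}

\section*{Proof of Lemma \ref{cross}}

\begin{proof}
Let $s<t$ and $x=m_1^*(t)$. By \eqref{ic} and Assumption 2,
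\[
U^*(t)-U^*(s)\le c(x,s)-c(x,t)\le c(M,s)-c(M,t),
\]
so the continuous function $R$ is non-increasing. Because $G$ has full
support and $F(M,\cdot)$ is continuous and strictly increasing, $W$ is
strictly increasing, and it is continuous if $G$ has no atoms. If
$m_1^*(t)=M$, safety gives $R(t)\le F(M,t)\le W(t)$, and the last inequality
is strict for $t<\thi$.
\end{proof}

\section*{Proof of Proposition \ref{compare}}

\begin{proof}
Let $U$ and $V$ be the utilities in two D1 equilibria. Suppose that $U-V$
has a positive maximum, and let $K$ be the set of maximizers. Take
$t\in K$, and let $x$ be her cognitive signal in the first equilibrium. She
minimizes both $U+c(x,\cdot)$ and $V-U$. The minimizers of the sum
$V+c(x,\cdot)$ are therefore exactly the common minimizers, so
\[
t\in A_V(x)\subseteq K.
\]
If $x<M$, Theorem \ref{mono} and Lemma \ref{sort}(b) give
$U(t)=S(x,t)\le V(t)$, a contradiction.

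So every type in $K$ chooses $(M,0)$ in the first equilibrium, and
$A_V(M)\subseteq K$. The types choosing $(M,0)$ in the second equilibrium
lie in $A_V(M)$, and hence choose it in the first as well. By Theorem
\ref{mono}(d), the second belief at $(M,0)$ is either $\delta_{\thi}$ or the
first belief conditioned on an upper subinterval. The wage at $(M,0)$ is
therefore at least as high in the second equilibrium. This gives
$V(t)\ge U(t)$ for $t\in K$, again a contradiction. Hence $U\le V$, and by
symmetry $U=V$.
\end{proof}

\section*{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Existence.} Each type $t\notin Z$ chooses a signal $m_1^*(t)<M$ of her
own, and $\tau(m_1^*(t))=t$. So the belief is consistent with the strategy,
and such a type gets $U^*(t)$. The belief is reasonable because it does not
depend on $y$.

Let $x<M$. Either $\tau(x)=\tlo$ or $m_1^*(\tau(x))\le x$. In both cases
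$\tau(x)\le\max A_{U^*}(x)$, in the second by \eqref{ic} and Lemma
\ref{sort}(a). Lemma \ref{sort}(b) then gives
\begin{equation}\label{bound}
F(x,\tau(x))\le P_{U^*}(x)\le U^*(t)+c(x,t)\qquad\text{for all }t.
\end{equation}
So no pair with $x<M$ gives type $t$ more than $U^*(t)$. The pair $(M,0)$
gives her $U^*(t)+W(t_h)-R(t)$. Since $R$ is non-increasing,
\[
W(t_h)-R(t)\ge D(t_h)\ge0\ \text{ if }t\in Z,\qquad
W(t_h)-R(t)\le D(t_h)\le0\ \text{ if }t\notin Z.
\]
Every type thus chooses optimally, and the resulting utility $U$ satisfies
$U\ge U^*$.

For $x<M$, the types below $\tau(x)$ have $\tilde m_1<x$, and those above it
have $\tilde m_1>x$. The types below $t_h$ have $\tilde m_1<M$. Lemma
\ref{sort}(a) therefore gives
\begin{equation}\label{sets}
A_U(x)=\{\tau(x)\}\ \text{ for }x<M,\qquad A_U(M)\subseteq[t_h,\thi].
\end{equation}
The pair $(M,0)$ is unused only if $t_h=\thi$, so \eqref{d1} holds at every
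unused pair. We have a D1 equilibrium, which is monotone by Theorem
\ref{mono}.

\emph{Uniqueness.} By Proposition \ref{compare}, any D1 equilibrium has the
same utility $U$. By \eqref{sets} and Theorem \ref{mono}(a), it has the
stated belief at every $x<M$. A type who chooses $M$ in it satisfies
$t\ge t_h$. A type who chooses $x<M$ satisfies $t=\tau(x)\le t_h$ and
$S(x,t)=U(t)\ge U^*(t)$. For this type both inequalities in \eqref{bound}
must be equalities. So $t\in A_{U^*}(x)$ and $U(t)=U^*(t)=S(x,t)$, and Lemma
\ref{sort}(c) gives $x=m_1^*(t)$. Together with Theorem \ref{mono}(b), this
determines the choice of every type other than $t_h$.

Type $t_h$ either chooses $m_1^*(t_h)<M$ and gets $U^*(t_h)$, or chooses $M$
and gets $U^*(t_h)+D(t_h)$. Her choice can thus differ from the stated one
only if $D(t_h)=0$. By Theorem \ref{mono}(d), such a difference affects the
belief at $(M,0)$ only if $t_h<\thi$ is an atom of $G$. In that case it
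would also change $U(\thi)$, which is impossible.
\end{proof}

\end{document}
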